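# OPTIMAL OBLIQUE TREES FOR CONVEX FUNCTIONS AND UNKNOWN ANISOTROPIC GEOMETRIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The leaves of an oblique tree can be long and thin in any direction. However, every cut crosses an entire cell, and this can make a tree polynomially larger than an unrestricted partition. We show that the loss is only a constant factor whenever the desired cell shapes vary slowly in space and shrink steadily across scales. Consequently, every Lipschitz convex function of $d$ variables is approximated uniformly within $\varepsilon$ by a tree with $\mathcal O(\varepsilon^{-d/2})$ affine leaves and depth $\mathcal O(\log(1/\varepsilon))$. Both orders are optimal. A nondegenerate Voronoi diagram with sites on a polynomial grid is computed exactly by a tree of logarithmic depth whose size is nearly linear in the complexity of the diagram. The trees can also be learned. In fixed dimension, a polynomial-time forest attains the minimax multiclass excess risk over Hölder classes whose anisotropy is unknown and changes with position and scale. This guarantee holds for every feature distribution on the cube and contains no logarithmic factor.

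## 1 INTRODUCTION

The case for oblique splits is usually made with a single slanted hyperplane. Consider
$$f(x)=d^{-1/2}\,|x_1+\dots+x_d-d/2|,\qquad x\in[0,1]^d .$$
One oblique cut represents $f$ exactly with affine leaves. If an axis-aligned box contains two zeros $y,z$ of $f$, it also contains their coordinatewise maximum and minimum. There $f$ equals $\|y-z\|_1/(2\sqrt d)$, while $f$ vanishes at the midpoint. An axis-aligned tree with affine leaves therefore needs at least a constant times $\varepsilon^{-(d-1)}$ leaves to reach uniform error $\varepsilon$.

This example avoids the main difficulty. A general convex function has many creases, and the right cell shape changes from place to place. A cut that follows one crease continues across its cell and fragments the others. We ask whether an oblique tree can follow a changing geometry as economically as an arbitrary partition, and whether such a tree can be found from data at no statistical cost.

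For the statistical question, we observe independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)\in[0,1]^d\times\{1,\dots,\tau\}$. Let $\eta(x)$ be the vector of conditional class probabilities. The excess risk of a classifier $g$ is $\mathcal E(g)=\mathbb E[\max_c\eta_c(X)-\eta_{g(X)}(X)]$, where the expectation includes the sample and any randomization.

Our starting point is the cyclic oblique forest of Anonymous (2026). It cycles through one fixed basis, fits polynomials in the leaves, and attains the rate $n^{-s/(2s+d)}$ for isotropic Hölder classes under uniform design. Its estimation error does not depend on the aspect ratios of the leaves. This suggests that the benefit of obliqueness should appear where thin leaves are necessary. That paper leaves minimax guarantees for learned directions open. Random tessellation forests are likewise minimax for isotropic classes (O'Reilly & Tran, 2024), and they can exploit a relevant subspace when given suitable directions (O'Reilly, 2024). Cattaneo et al. (2024) analyze greedy oblique trees for ridge expansions. Optimized axis-aligned trees adapt to anisotropy along the coordinate axes, up to logarithms (Donoho, 1997; Xu et al., 2026). For convex regression, Hannah & Dunson (2013) prove consistency of an adaptive partitioning method. Kur & Putterman (2022) attain the minimax rate up to logarithms in polynomial time, without trees.

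In geometry, oblique trees are called binary space partitions. They can require quadratic size in three dimensions (Chazelle, 1984; Paterson & Yao, 1990), while linear size is possible for fat objects (de Berg, 2000). Dekel & Leviatan (2005) study their approximation power through smoothness spaces defined by the tree itself. Varying anisotropy is usually handled with overlapping ellipsoids instead. Examples are the multilevel covers of Dahmen et al. (2010) and the search structure of Arya et al. (2017). The latter achieves optimal space and query time for approximate membership in a convex body by replacing the earlier quadtree structures with a directed acyclic graph. To our knowledge, it was not known that a tree of hyperplane cuts can match these constructions.

Table 1: **Minimax guarantees for related estimators.**

| Reference | Estimator | Function class | Logarithmic loss |
|---|---|---|---|
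| Anonymous (2026) | Oblique, fixed basis | Isotropic Hölder | No |
| Donoho (1997); Xu et al. (2026) | Axis-aligned, optimized | Anisotropic along the axes | Yes |
| Kur & Putterman (2022) | Not a tree | Convex | Yes |
| **This work** | **Oblique, learned bases** | **Unknown varying anisotropy; differences of convex functions** | **No** |

We let the basis of the cyclic construction change from node to node. This gives three groups of results.

- **Leaf counts.** In any multiscale geometry, a tree matches the best cover up to a polylogarithmic factor. If the shapes shrink steadily, the factor is constant (Theorem 3.5). Without the multiscale structure, the gap can be polynomial (Theorem 3.6).
- **Convex functions.** Trees of logarithmic depth attain the classical approximation order of Dudley (1974). For each individual convex function, they nearly match its best triangulation (Theorem 3.8). Exact trees for Voronoi diagrams follow.
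- **Learning the directions.** A polynomial-time forest is minimax without knowing the geometry, the smoothness or the design (Theorems 3.13 and 3.14).

Several tools are borrowed. Randomly shifted cuts are familiar from Arora (1998). The log-Laplace transform is used as in Klartag (2006) and Bubeck & Eldan (2015). The leaf predictor is due to Forster & Warmuth (2002). Tree selection combines the complexity penalty of Barron (1991) with dynamic programming as in Donoho (1997). The lower bound for trees uses the doubly ruled saddle of Chazelle (1984).

### 1.1 Notation

Let $\Omega=[0,1]^d$ with $d$ fixed. We write $|v|$ and $|v|_\infty$ for the Euclidean and maximum norms, $\mathbb B$ for the closed Euclidean unit ball, and $e_c$ for the coordinate vectors of $\mathbb R^\tau$. For vector-valued $g$, put $\|g\|_P^2=\int|g|^2dP_X$. An *oblique tree* is a binary tree whose internal nodes test affine inequalities. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of each statement.

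## 2 MOVING-BASIS OBLIQUE FOREST

The method has two integer parameters, a resolution $Q\ge1$ and a degree $\kappa\ge0$. Let $\mathcal R$ be the finite set of $d\times d$ matrices with entries in $Q^{-1}\mathbb Z\cap[-Q,Q]$. The randomization of a tree is a sequence $\Theta=(U_1,U_2,\dots)$ of independent uniform vectors in $[0,1)^d$.

A *node* is a pair $(K,B)$ consisting of a convex cell and a matrix. The root is $(\Omega,I)$ and has level zero. *Refining* a node of level $j$ by $R\in\mathcal R$ creates the children $(K_z,RB)$ of level $j+1$, one for each nonempty set
$$K_z=\{x\in K:\lfloor RBx+U_{j+1}\rfloor=z\},\qquad z\in\mathbb Z^d. \tag{1}$$
Every node satisfies $|B(y-y')|_\infty\le1$ for $y,y'\in K$. Hence a refinement has at most $\Delta=(dQ+2)^d$ children. It is carried out by one cycle through the rows of $RB$, with boundedly many binary cuts along each row. Thus $j$ levels form an oblique tree of depth $\mathcal O(j)$. A tree $T$ of refinements is *admissible* if no level exceeds $Q\log n$. We write $|T|$ for its number of nodes.

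Let $m=\lfloor n/2\rfloor\ge1$, and let $\phi(x)\in\mathbb R^D$ list the monomials of degree at most $\kappa$. For $x$ in a leaf $K$, put
$$S=\phi(x)\phi(x)^\top+\sum_{i\le m,\,X_i\in K}\phi(X_i)\phi(X_i)^\top,$$
and let $S^+$ be its pseudoinverse. The score $\hat\eta_T(x)$ is the Euclidean projection onto the probability simplex of
$$\big(1-\phi(x)^\top S^+\phi(x)\big)\sum_{i\le m,\,X_i\in K}\big(\phi(x)^\top S^+\phi(X_i)\big)\,e_{Y_i}. \tag{2}$$

The second half of the sample selects the directions and the depth. We take an admissible tree $\hat T$ that minimizes
$$\sum_{i=m+1}^{2m}|e_{Y_i}-\hat\eta_T(X_i)|^2+16\,|T|\log(1+|\mathcal R|). \tag{3}$$
The forest score $\hat\eta$ averages $\hat\eta_{\hat T}$ over $M\ge1$ independent draws of $\Theta$. The classifier $\hat g$ predicts a class with the largest score. Appendix A.1 minimizes (3) exactly in polynomial time.

## 3 THEORETICAL ANALYSIS

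We first count leaves in an abstract geometry. We then construct such geometries from convex functions, and finally turn to risk bounds.

### 3.1 Bounds on Leaf Counts

The desired cell shape at position $x$ and scale $j$ is described by the unit ball of a norm.

**Definition 3.1.** A *geometry* with constants $\Lambda\ge1$ and $\theta\in(0,1]$ is a family of norms $\|\cdot\|_{j,x}$, indexed by integers $j\ge0$ and measurable in $x\in\Omega$, such that for all $v$:

- **(G0)** $\|v\|_{0,x}\le|v|_\infty\le\Lambda\|v\|_{0,x}$.
- **(G1)** If $\|y-x\|_{j,x}\le1$, then $\Lambda^{-1}\|v\|_{j,x}\le\|v\|_{j,y}\le\Lambda\|v\|_{j,x}$.
- **(G2)** $\|v\|_{j+1,x}\le\Lambda\|v\|_{j,x}$.
- **(G3)** $\|v\|_{i,x}\le\Lambda\theta^{j-i}\|v\|_{j,x}$ for $i\le j$.

The case $\theta<1$ corresponds to the shape condition of Dahmen et al. (2010), without their restriction on volumes. The case $\theta=1$ allows some directions to stop shrinking. No uniform bound on aspect ratios is imposed.

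Define the *window* $W_j(x,r)=\{y\in\Omega:\|y-x\|_{j,x}\le r\}$, and write $W_j(x)=W_j(x,1)$. A set $K$ is *$j$-small* if $\|y-z\|_{j,x}\le1$ for all $x,y,z\in K$. Let $N_j(Z)$ be the least number of $j$-small sets covering $Z$. Put $N_j=N_j(\Omega)$ and $w_j=1+\theta+\dots+\theta^j$.

*Example 3.2.* The norms $2^j|v|_\infty$ give the isotropic geometry, with $\theta=1/2$ and $N_j\asymp2^{jd}$.

*Example 3.3.* Suppose that $|\nabla h|\le1$ and that $\nabla h$ is 1-Lipschitz. The norms $d^{-1/2}\max\{2^j|v|,\,4^j|\nabla h(x)\cdot v|\}$ form a geometry with $\theta=1/2$ and $N_j\lesssim2^{j(d+1)}$. Its windows are thin plates tangent to the curved level sets of $h$.

**Lemma 3.4.** *Fix a geometry and let $Q\ge3d^2\Lambda^7$. The matrices in (1) can be chosen, as functions of $\Theta$, so that every cell of level $j$ is $j$-small and*
$$\mathbb E\,\#\{\text{cells of level }j\text{ that meet }Z\}\le C\,w_j^d\,N_j(Z)$$
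*for all $j$ and $Z\subseteq\Omega$. Here $C$ depends only on $(d,\Lambda)$.*

A direct induction would lose a constant factor at each level, and hence a power of the resolution overall. Random shifts make these losses add instead of multiply.

**Theorem 3.5.** *For every geometry and every $j\ge1$, there is an oblique tree of depth at most $Cj$ with at most $Cw_j^dN_j$ leaves, all of them $j$-small. The constant depends only on $(d,\Lambda)$. In particular, for fixed $\theta<1$, the smallest such tree is within a constant factor of the smallest cover.*

The conclusion concerns one scale, so one might expect (G1) at that scale to suffice. It does not.

**Theorem 3.6.** *For arbitrarily large $N$, there is a single field of norms on $[0,1]^3$ satisfying (G1) with $\Lambda=16$ and having the following property. The cube is covered by $N$ small sets, but every oblique tree with small leaves has at least $cN^{5/4}/\sqrt{\log N}$ leaves.*

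### 3.2 Optimal Trees for Convex Functions

A convex function generates its own geometry, with no assumption of smoothness or strict convexity. Constants in this subsection depend only on $d$.

**Lemma 3.7.** *Let $f$ be convex and 1-Lipschitz on $\Omega$. Put $t_j=t_02^{-j}$, for a suitable $t_0=t_0(d)\ge 1$. There are two geometries with $\Lambda=\Lambda(d)$ such that, in each,*
$$0\le f(y)-f(x)-p\cdot(y-x)\le t_j\qquad\text{for }y\in W_j(x), \tag{4}$$
*whenever $p\in\mathbb B$ is a subgradient of $f$ at $x$. Moreover:*

*(a) The first has $\theta=1$. If $\Omega$ is a union of $k$ simplices, on each of which $f$ is within $2t_j$ of an affine function, then $N_j\lesssim k(1+j)^d$.*

*(b) The second has $\theta=2^{-1/4}$ and $N_j\lesssim2^{jd/2}$.*

**Theorem 3.8.** *Let $f$ be convex and 1-Lipschitz on $\Omega$, and let $0<\varepsilon\le1/2$. Let $k$ be the least number of simplices with union $\Omega$ on each of which $f$ is within $\varepsilon$ of an affine function. There is an oblique tree with affine leaves, of depth $\mathcal O(\log(1/\varepsilon))$, whose output $\tilde f$ satisfies $f-\varepsilon\le\tilde f\le f$. Its number of leaves is at most*
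$$C\min\big\{\varepsilon^{-d/2},\ k\log^{2d}(1/\varepsilon)\big\}.$$

For a fixed multiple of $|x|^2$, every leaf must have diameter $\mathcal O(\sqrt\varepsilon)$. The first bound and the depth are therefore optimal. The second bound is nearly optimal for every $f$ among trees of this depth, because each of their leaves can be triangulated with $\mathcal O(\log^d(1/\varepsilon))$ simplices.

For piecewise affine functions, the error can be removed altogether.

**Corollary 3.9.** *Let $\ell_1,\dots,\ell_\tau$ be affine scores with integer coefficients in $[-H,H]$, where $H\ge2$. Suppose that at most $d+1$ scores are maximal at any point of $\Omega$. Suppose also that the decision regions in $\Omega$ can be triangulated with $k$ simplices in total. Then an oblique tree of depth $\mathcal O(\log H)$ with $\mathcal O(k\log^{2d}H)$ leaves returns a maximizing class at every point of $\Omega$.*

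The scores $2s\cdot x-|s|^2$, after clearing denominators, give exact nearest neighbor search among sites $s$ on a grid. The next corollary obtains the space and query bounds of Arya et al. (2017) with a tree of linear tests.

**Corollary 3.10.** *Let $K\subset\mathbb R^d$ be a convex body, with $d\ge2$, and let $0<\varepsilon\le1/2$. Some oblique tree of depth $\mathcal O(\log(1/\varepsilon))$ with $\mathcal O(\varepsilon^{-(d-1)/2})$ leaves accepts all of $K$ and rejects every point farther than $\varepsilon\operatorname{diam}K$ from $K$.*

### 3.3 Minimax Rates for Multiclass Classification

Given a geometry and $\varepsilon>0$, let $Z_j$ be the set of points $x$ for which no vector of polynomials of degree at most $\kappa$ is uniformly within $\varepsilon$ of $\eta$ on $W_j(x)$. The forest competes with all geometries at once.

**Theorem 3.11.** *Let $P_X$ be any distribution on $\Omega$. For every geometry with $3d^2\Lambda^7\le Q$, every $\varepsilon>0$ and every integer $0\le J\le Q\log n$,*
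$$\tfrac14\mathcal E(\hat g)^2\le\mathbb E\|\hat\eta-\eta\|_P^2\le C\Big[\varepsilon^2+P_X(Z_J)+\frac{w_J^d}{n}\Big(1+\sum_{j<J}N_j(Z_j)\Big)\Big].$$
*The constant depends only on $(d,\kappa,Q)$. In particular, it does not depend on $\tau$ or $M$.*

Specifying a thin leaf from scratch takes order $\log n$ bits. Specifying its basis relative to its parent takes a bounded number of bits. This is why learning the directions costs no logarithm when $\theta<1$.

**Definition 3.12.** The *Hölder class* $\mathcal C^s(L)$ of a geometry consists of those $\eta$ that, for all $j$ and $x$, are uniformly within $L2^{-js}$ on $W_j(x)$ of a vector of polynomials of degree at most $\kappa$.

**Theorem 3.13.** *Fix $s,L,\rho>0$ and a geometry with $\theta<1$.*

*(a) Suppose that $N_j\le A2^{j\rho}$ for all $j$, and that $Q\ge\max\{3d^2\Lambda^7,2/\rho\}$. Then, for every $P_X$ and every $\eta\in\mathcal C^s(L)$,*
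$$\mathcal E(\hat g)\lesssim n^{-s/(2s+\rho)} .$$
*The constant depends on the geometry only through $(\Lambda,\theta,A,\rho)$.*

*(b) Suppose that $\operatorname{vol}W_j(x)\asymp2^{-j\rho}$ uniformly, and that $\theta^{\kappa+1}\le2^{-s}$. Then $N_j\lesssim2^{j\rho}$. Under uniform design, every classifier $g$, even one that knows the geometry, satisfies*
$$\sup_{\eta\in\mathcal C^s(L)}\mathcal E(g)\gtrsim n^{-s/(2s+\rho)}.$$

Example 3.2 recovers the rate of Anonymous (2026), now for arbitrary designs and simultaneously for all $s\le\kappa+1$. In Example 3.3, a Lipschitz function of an unknown $h$ has $s=2$. The rate is then $n^{-2/(d+5)}$, whereas isotropic smoothness yields only $n^{-1/(d+2)}$. In the next result, the geometry depends on the unknown $\eta$ itself.

**Theorem 3.14.** *Let $\kappa\ge1$ and $Q\ge Q_0(d)$. Suppose that each $\eta_c$ is a difference of two $L$-Lipschitz convex functions. Then, for every $P_X$,*
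$$\mathbb E\|\hat\eta-\eta\|_P^2\lesssim n^{-4/(d+4)},\qquad\mathcal E(\hat g)\lesssim n^{-2/(d+4)},$$
*with constants depending on $(d,\kappa,Q,L,\tau)$. Both rates are minimax under uniform design.*

## 4 DISCUSSION

When cell shapes are consistent across scales, the recursive structure of a tree costs little or nothing, both in size and in risk. Several questions remain. The running time is polynomial, but its exponent grows quickly with $d$ and $Q$, and we make no claim about practical performance. It would be valuable to know when a greedy choice of bases suffices. We have not determined how much of the logarithmic factor is necessary when $\theta=1$. We also do not know whether the dependence on bit length in Corollary 3.9 can be removed.

## A APPENDIX

### A.1 Moving-Basis Oblique Forest Algorithm

**Algorithm 1.** For each of the $M$ trees:

1. Draw $\Theta$. List every node reachable from the root by at most $Q\log n$ refinements.
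2. For each node, compute the loss $L(K)$ of the leaf score on the observations $m<i\le2m$ with $X_i\in K$.
3. From the deepest level upward, set
$$V(K,B)=16\log(1+|\mathcal R|)+\min\Big\{L(K),\ \min_{R\in\mathcal R}\sum_zV(K_z,RB)\Big\}.$$
The second option is omitted at the deepest level.
4. Follow the minimizing choices from the root to obtain $\hat T$.

Criterion (3) is additive over subtrees, so this procedure minimizes it exactly. The list contains at most $2(\Delta|\mathcal R|)^{Q\log n}=2n^{C(d,Q)}$ nodes. Each requires polynomially many arithmetic operations, with emptiness of a cell tested by linear programming.

### A.2 Auxiliary Lemmas

We use two standard facts about an arbitrary norm on $\mathbb R^d$. By Auerbach's lemma, there is a matrix $A$ with
$$\|v\|\le|Av|_\infty\le d\|v\|. \tag{5}$$
Also, for $w\ge1$, a set of diameter at most one splits into $\mathcal O(w^d)$ sets of diameter at most $1/w$.

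**Lemma A.1.** *Let norms $\|\cdot\|_x$ satisfy (G1) on a set $E\supseteq\Omega$, and suppose that on $\Omega$ they are bounded by a multiple of $|\cdot|$. Put $r_0=1/(4\Lambda^4)$. There are finitely many points $x_a\in\Omega$ with the following properties. The sets $\{y\in\Omega:\|y-x_a\|_{x_a}\le1/(2\Lambda)\}$ are small and cover $\Omega$. The sets $\{y\in E:\|y-x_a\|_{x_a}\le r_0\}$ are disjoint.*

**Lemma A.2.** *Let $u$ be continuous and convex on $\mathbb B$, with minimum zero. Let $p$ have density proportional to $e^{-u}$ on $\mathbb B$. Let $\omega$ be the length of the image of $\{u\le1\}$ under $p\mapsto p\cdot v$. Then, with constants depending only on $d$,*
$$\operatorname{Var}(p\cdot v)\asymp\omega^2,\qquad\mathbb E\big((p-\mathbb Ep)\cdot v\big)^4\lesssim\omega^4.$$

**Lemma A.3** (Forster & Warmuth, 2002). *Fix a tree $T$, and let $g$ be a vector of polynomials of degree at most $\kappa$ on each leaf. Then*
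$$\mathbb E\|\hat\eta_T-\eta\|_P^2\le\|g-\eta\|_P^2+4D|T|/(m+1).$$

**Lemma A.4.** *Conditionally on $\Theta$ and the first $m$ observations, every admissible $T$ satisfies*
$$\mathbb E\|\hat\eta_{\hat T}-\eta\|_P^2\le2\|\hat\eta_T-\eta\|_P^2+32|T|\log(1+|\mathcal R|)/m.$$

For the last lemma, let $\chi$ be the continuous 4-periodic function that equals 0 on $[0,1]$, equals 1 on $[2,3]$, and is linear in between. Consider the stack of saddles
$$\mathcal S=\{(\alpha,\beta,\zeta+\alpha\beta):\ \alpha,\beta,\zeta\in[-1,1]\}.$$
Varying only $\alpha$ traces a straight segment, which we call an $\alpha$-segment. We measure sets of these by $d\beta\,d\zeta$. The $\beta$-segments are defined and measured symmetrically.

**Lemma A.5.** *There are an integer $\nu\ge1$ and a constant $c>0$ with the following property. Let $K$ be a convex set containing between $1/3$ and $2/3$ of the volume of $\mathcal S$. Among the $\alpha$-segments with $\chi(4\nu\zeta)=0$ and the $\beta$-segments with $\chi(4\nu\zeta)=1$, those that meet both $K$ and its complement have total measure at least $c$.*

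### A.3 Proofs of the Main Results

*Proof of Lemma 3.4.* Put $C_1=3d\Lambda^6$. We maintain, at every node $(K,B)$ of level $j$, the inequalities
$$\|v\|_{j,x}\le|Bv|_\infty\le C_1\|v\|_{j,x}\qquad(x\in K). \tag{6}$$
They hold at the root by (G0). They imply that $K$ is $j$-small, since $|B(y-y')|_\infty\le1$ on $K$.

Suppose that (6) holds. For $x,x'\in K$, conditions (G2), (G1) and (G3) give, in that order,
$$\|v\|_{j+1,x}\le\Lambda\|v\|_{j,x}\le\Lambda^2\|v\|_{j,x'}\le\Lambda^3\|v\|_{j+1,x'}.$$
Pick $x_0\in K$. Let $A$ satisfy (5) for $\|\cdot\|_{j+1,x_0}$, and put $B^\circ=2\Lambda^3A$. Then, for all $x\in K$,
$$2\|v\|_{j+1,x}\le|B^\circ v|_\infty\le2d\Lambda^6\|v\|_{j+1,x},\qquad|B^\circ v|_\infty\le2d\Lambda^4|Bv|_\infty .$$
The last inequality bounds the entries of $B^\circ B^{-1}$ by $2d\Lambda^4\le Q$. Round them toward zero to obtain $R\in\mathcal R$. Then
$$|(RB-B^\circ)v|_\infty\le\frac dQ|Bv|_\infty\le\frac{dC_1\Lambda}{Q}\|v\|_{j+1,x}\le\|v\|_{j+1,x}.$$
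Thus $RB$ satisfies (6) at level $j+1$, at every point of the parent cell $K$. The choice of $R$ depends only on $U_1,\dots,U_j$.

Now fix a $j$-small set $S$. It has diameter at most one in the norm $\sup_{x\in S}\|\cdot\|_{j,x}$. Split it into $\mathcal O(w_j^d)$ pieces of diameter at most $1/w_j$ in that norm, and let $S'$ be one piece.

Suppose that a node $(K,B)$ of level $i-1<j$ meets $S'$ at $x$. For $y,y'\in S'$, the inequality just proved and (G3) give
$$|RB(y-y')|_\infty\le C_1\|y-y'\|_{i,x}\le\delta_i,\qquad\delta_i=C_1\Lambda\theta^{j-i}/w_j .$$
A uniformly shifted interval of length $\delta$ meets on average $1+\delta$ of the intervals $[z,z+1)$. Given $U_1,\dots,U_{i-1}$, the node therefore has on average at most $(1+\delta_i)^d$ children that meet $S'$. Hence the expected number of cells of level $j$ that meet $S'$ is at most
$$\prod_{i=1}^j(1+\delta_i)^d\le\exp(dC_1\Lambda).$$
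Sum over the pieces, and then over an optimal cover of $Z$. □

*Proof of Theorem 3.5.* Apply Lemma 3.4 with $Q=\lceil3d^2\Lambda^7\rceil$ and $Z=\Omega$. Choose $\Theta$ for which the number of cells of level $j$ is at most its mean, and implement the refinements by binary cuts. For $\theta<1$, we have $w_j\le1/(1-\theta)$. Conversely, the leaves of any tree as in the statement form a cover by $j$-small sets, so there are at least $N_j$ of them. □

*Proof of Theorem 3.6.* Let $\delta>0$ be small and put $G=\delta\log(1/\delta)$. For $x\in\mathbb R^3$, define $h(x)=x_3-x_1x_2$ and $a(x)=\delta^{\chi(h(x)/G)}\in[\delta,1]$. Set
$$\|v\|_x=\max\Big\{\frac{|v_1|}{a(x)},\ \frac{a(x)|v_2|}{\delta},\ \frac{|v_3-x_2v_1-x_1v_2|}{\delta}\Big\}.$$

If $\|y-x\|_x\le1$, then $|h(y)-h(x)|\le2\delta$, so $|\log a(y)-\log a(x)|\le2$. When $x$ is replaced by $y$, the third entry changes by at most the sum of the first two. This gives (G1) on $\mathbb R^3$, with constant $1+2e^2<16$. Every unit ball has volume $8\delta^2$, and those centered in $\Omega$ lie in a fixed bounded set. By Lemma A.1, $\Omega$ is covered by $N=\lceil C\delta^{-2}\rceil$ small sets.

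In the coordinates $(x_1,x_2,h)$, varying only $x_1$ or only $x_2$ traces a straight line of the original space. Let $\mathcal L$ consist of the $x_1$-lines on which $a=1$ and the $x_2$-lines on which $a=\delta$. Measure them by $dx_2\,dh$ and $dx_1\,dh$, respectively. A small set containing a point with $a=1$ has $x_2$-range at most $2\delta$ and $h$-range at most $4\delta$. The symmetric statement holds for $a=\delta$. A tree with $F$ small leaves therefore satisfies
$$\int_{\mathcal L}\#\{\text{leaves meeting }\ell\}\,d\ell\le16\delta^2F. \tag{7}$$

Put $b^2=4\nu G$. The region $0\le x_1,x_2,h\le1/2$ lies in $\Omega$. It contains at least $cb^{-4}$ boxes in these coordinates with disjoint interiors, half-sides $(b,b,b^2)$, and central $h$-values divisible by $b^2$. Write the points of a box with center $\bar x$ as
$$x_1=\bar x_1+b\alpha,\qquad x_2=\bar x_2+b\beta,\qquad h=h(\bar x)+b^2\zeta.$$
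Then $x$ is an affine function of $(\alpha,\beta,\zeta+\alpha\beta)$. So the box is an affine image of $\mathcal S$, and $\chi(h/G)=\chi(4\nu\zeta)$.

A leaf has volume at most $8\delta^2$, which is less than a third of the box volume $8b^4$. Descend from the root, always entering the child that holds more of the box. We reach a convex cell holding between $1/3$ and $2/3$ of it. By Lemma A.5, lines of $\mathcal L$ of total measure at least $cb^3$ change leaves inside this box.

A line meets each leaf in an interval. The left side of (7) is therefore at least $cb^{-4}b^3$. It follows that
$$F\gtrsim\delta^{-2}/b\asymp N^{5/4}/\sqrt{\log N}.\qquad\square$$

*Proof of Lemma 3.7.* For $p\in\mathbb B$, let $f^*(p)=\max_{z\in\Omega}(p\cdot z-f(z))$. Since $f$ is convex and 1-Lipschitz, the formula $f(x)=\max_{p\in\mathbb B}(p\cdot x-f^*(p))$ extends it to $\mathbb R^d$. Put
$$u_x(p)=f(x)+f^*(p)-p\cdot x,\qquad\partial_t(x)=\{p\in\mathbb B:u_x(p)\le t\}.$$
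The function $u_x$ is continuous, convex and nonnegative. It vanishes at each subgradient $p_0\in\mathbb B$ of $f$ at $x$. By convexity,
$$\partial_t(x)\subseteq\partial_{rt}(x)\subseteq p_0+r(\partial_t(x)-p_0)\qquad(r\ge1). \tag{8}$$
Let $\omega_{t,x}(v)$ be the length of the image of $\partial_t(x)$ under $p\mapsto p\cdot v$.

*Step 1: the first geometry.* Define
$$F_t(x)=\log\int_{\mathbb B}e^{(p\cdot x-f^*(p))/t}dp,\qquad q_{t,x}(v)^2=v^\top\nabla^2F_t(x)\,v .$$
The derivatives of $F_t$ are the cumulants of $p/t$ under the density proportional to $e^{-u_x/t}$. In particular, $|\nabla F_t|\le1/t$ and $q_{t,x}(v)\le|v|/t$. Lemma A.2 and the Cauchy–Schwarz inequality give
$$q_{t,x}(v)\asymp\omega_{t,x}(v)/t,\qquad|\nabla^3F_t(x)[h,v,v]|\le C_2\,q_{t,x}(h)\,q_{t,x}(v)^2. \tag{9}$$

Choose $C_0\ge\max\{2,C_2\}$ so that $C_0q_{t,x}\ge\omega_{t,x}/t$. Set $t_0=C_0\sqrt d$ and
$$\|v\|_{j,x}=C_0\,q_{t_j,x}(v).$$
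Then
$$\|v\|_{j,x}\le2^j|v|/\sqrt d. \tag{10}$$
For $x\in\Omega$ we have $u_x\le2\sqrt d\le t_0$, so $\partial_{t_0}(x)=\mathbb B$. With (9) and (10), this proves (G0). By (8), $\omega_{t,x}$ is nondecreasing in $t$ and $\omega_{t,x}/t$ is nonincreasing. With (9), this proves (G2) and (G3) for $\theta=1$.

For (G1), let $0<\|h\|_{j,x}\le1$, and write $q_\lambda=q_{t_j,x+\lambda h}$. By (9), the derivative of $1/q_\lambda(h)$ is at most $C_2/2$ in absolute value. Since $1/q_0(h)\ge C_2$, we get $q_\lambda(h)\le2/C_2$ for $0\le\lambda\le1$. Applying (9) again gives $|\frac{d}{d\lambda}\log q_\lambda(v)|\le1$. Thus (G1) holds on all of $\mathbb R^d$ with constant $e$.

*Step 2: approximation.* Let $y=x+v\in W_j(x)$, so that $\omega_{t_j,x}(v)\le t_j$. Take $p\in\mathbb B$ with $u_y(p)=0$, and put $r=\max\{1,u_x(p)/t_j\}$. By (8),
$$f(y)-f(x)-p_0\cdot v=(p-p_0)\cdot v-u_x(p)\le rt_j-u_x(p)\le t_j .$$
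This proves (4).

*Step 3: proof of (a).* Fix one of the simplices, which we may assume to be full-dimensional. Let $o$ be its centroid and $\lambda_0,\dots,\lambda_d$ its barycentric coordinates. For $x$ in the simplex, put $x'=x+2^{-j}(o-x)$. Then $\lambda_i(x')\ge2^{-j}/(d+1)$ for all $i$. By (10), the vector $x-x'$ has length at most one in every norm of level $j$.

Group the points $x$ by the index of the largest coordinate of $x'$ and by the dyadic ranges of its other $d$ coordinates. There are $\mathcal O((1+j)^d)$ groups. For $x,y$ in one group,
$$|\lambda_i(y')-\lambda_i(x')|\le(d+1)\lambda_i(x')\qquad\text{for all }i.$$
Hence both points $x'\pm v$ lie in the simplex, where $v=(y'-x')/(d+1)$.

Every $p\in\partial_{t_j}(x')$ satisfies $\pm p\cdot v\le f(x'\pm v)-f(x')+t_j$. Therefore
$$\omega_{t_j,x'}(v)\le f(x'+v)+f(x'-v)-2f(x')+2t_j\le10t_j .$$
By (9), $\|y'-x'\|_{j,x'}\le C$. The triangle inequality and (G1) now give $\|y-z\|_{j,x}\le C$ for all $x,y,z$ in the group. The group thus has bounded diameter in the supremum of its norms, so it splits into $\mathcal O(1)$ $j$-small sets. This proves (a).

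*Step 4: the second geometry.* We force every direction to shrink by setting
$$[v]_{j,x}^2=\sum_{i=0}^j2^{(j-i)/2}\|v\|_{i,x}^2 .$$
This norm dominates each $\|\cdot\|_{i,x}$ with $i\le j$, so (G1) and (4) are inherited. Condition (G0) is unchanged. The identity
$$[v]_{j+1,x}^2=\sqrt2\,[v]_{j,x}^2+\|v\|_{j+1,x}^2$$
gives (G2), and gives (G3) with $\theta=2^{-1/4}$.

The quadratic form $[\cdot]_{j,x}^2$ is the Hessian of the strictly convex function
$$\Phi=C_0^2\sum_{i\le j}2^{(j-i)/2}F_{t_i}.$$
Its gradient is injective and satisfies $|\nabla\Phi|\lesssim\sum_{i\le j}2^{(j-i)/2}2^i\lesssim2^j$. A change of variables yields
$$\int_{\mathbb R^d}\det\nabla^2\Phi\lesssim2^{jd}.$$

Apply Lemma A.1 with $E=\mathbb R^d$. It gives at least $N_j$ disjoint balls of radius $r_0$. By (G0) and (G3), they lie in a bounded set $\Omega'$ that depends only on $d$. By (G1), the integral of $(\det\nabla^2\Phi)^{1/2}$ over each ball is at least $c$. The Cauchy–Schwarz inequality gives
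$$N_j\lesssim\int_{\Omega'}(\det\nabla^2\Phi)^{1/2}\lesssim2^{jd/2}.\qquad\square$$

*Proof of Theorem 3.8.* Choose $j$ with $t_j\le\varepsilon<2t_j$. Apply Theorem 3.5 to both geometries of Lemma 3.7. The first gives $\mathcal O(k(1+j)^{2d})$ leaves, and the second gives $\mathcal O(2^{jd/2})$. Keep the smaller tree. In each leaf, pick a point $x$ and use a supporting affine function at $x$ with slope in $\mathbb B$. The leaf lies in $W_j(x)$, so (4) bounds the error. □

*Proof of Corollary 3.9.* Apply Theorem 3.5 to the first geometry of $f=\max_c\ell_c/(H\sqrt d)$. Take the least $j$ for which
$$H\sqrt d\,t_j<\frac1{(d+1)!\,(2H)^d}.$$
Then $j\lesssim\log H$, and the tree has $\mathcal O(k\log^{2d}H)$ leaves.

Fix a leaf $K$ and a point $x\in K$. Let $I$ be the set of classes that are maximal somewhere in $K$. If $c$ is maximal at $y\in K$, then $x\in W_j(y)$, and (4) gives $\max_{c'}\ell_{c'}(x)-\ell_c(x)\le H\sqrt d\,t_j$. Consider the linear program
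$$\min\{\delta:\ z\in\Omega,\ \ \ell_{c'}(z)-\ell_c(z)\le\delta\ \text{ for all }c'\text{ and all }c\in I\}.$$
Its value lies in $[0,H\sqrt d\,t_j]$ and is attained at a vertex. By Cramer's rule, that value is a fraction with denominator at most $(d+1)!\,(2H)^d$. It must therefore be zero.

All classes in $I$ are thus maximal at a common point, so $|I|\le d+1$. At most $d$ further score comparisons find the winner. They multiply the number of leaves by at most $2^d$. □

*Proof of Corollary 3.10.* By John's theorem, an affine map puts $K$ in a position where $\mathbb B\subseteq K\subseteq d\,\mathbb B$. Its gauge $\gamma$ is convex and 1-Lipschitz, and $\gamma\ge1/d$ on the boundary of $[-1,1]^d$.

A bounded number of tests identifies a facet of this cube containing $x/|x|_\infty$. On each facet, apply Theorem 3.8 in dimension $d-1$, after rescaling, with error $\varepsilon/(2d)$. Extend its tests and leaf functions homogeneously, so that they become linear in $x$. The output satisfies $(1-\varepsilon/2)\gamma\le\tilde\gamma\le\gamma$. The final test $\tilde\gamma(x)\le1$ accepts a set between $K$ and $(1+\varepsilon)K$. Undoing the affine map proves the claim. □

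*Proof of Theorem 3.11.* Use the matrices of Lemma 3.4. Refine a cell of level $j$ exactly when $j<J$ and the cell is contained in $Z_j$. The resulting tree $T$ is admissible and independent of the sample. Lemma 3.4 gives
$$\mathbb E|T|\le1+C\Delta\,w_J^d\sum_{j<J}N_j(Z_j).$$

Suppose that a leaf of level $j$ contains a point $x\notin Z_j$. The leaf lies in $W_j(x)$, so a vector of polynomials approximates $\eta$ within $\varepsilon$ there. Every other leaf lies in $Z_J$, and there we use the zero polynomial. This defines $g$ with $\|g-\eta\|_P^2\le\varepsilon^2+P_X(Z_J)$.

Lemmas A.3 and A.4 give the second inequality for one tree. Convexity extends it to the average of $M$ trees. The first inequality follows from $\max_c\eta_c-\eta_{\hat g}\le2|\hat\eta-\eta|$ and the Cauchy–Schwarz inequality. □

*Proof of Theorem 3.13.* Put $J=\lfloor\log_2n/(2s+\rho)\rfloor$.

(a) We have $J\le Q\log n$. For $\varepsilon=L2^{-Js}$, the set $Z_J$ is empty. Theorem 3.11 gives
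$$\mathbb E\|\hat\eta-\eta\|_P^2\lesssim2^{-2Js}+2^{J\rho}/n\lesssim n^{-2s/(2s+\rho)}, \tag{11}$$
and the excess risk bound follows.

(b) Convexity of $\Omega$ gives $\operatorname{vol}W_j(x,r)\ge r^d\operatorname{vol}W_j(x)$ for $r\le1$. Comparing volumes shows that Lemma A.1, with $E=\Omega$, produces order $2^{j\rho}$ centers at level $j$. In particular, $N_j\lesssim2^{j\rho}$.

Let $x_a$ be the centers at level $J$, and let $A_a$ satisfy (5) for $\|\cdot\|_{J,x_a}$. Fix a smooth $\psi$ with values in $[0,1]$ that is supported in $[-1,1]^d$ and equals one on $[-1/2,1/2]^d$. Put $\psi_a(x)=\psi(2A_a(x-x_a)/r_0)$. On $\Omega$, this function is supported in $W_J(x_a,r_0/2)$, and its integral is of order $2^{-J\rho}$.

For signs $\sigma_a$ and $\mu=c_02^{-Js}$, with $c_0\le1/4$, define
$$\eta_1=\tfrac12+\mu\sum_a\sigma_a\psi_a,\qquad\eta_2=1-\eta_1,\qquad\eta_c=0\quad(c>2).$$

We check that $\eta\in\mathcal C^s(L)$. Suppose that $j\ge J$ and that $W_j(x)$ meets the support of $\psi_a$ at $y$. Conditions (G1) and (G3) give $\|z-y\|_{J,x_a}\le2\Lambda^3\theta^{j-J}$ for all $z\in W_j(x)$. Once $j-J$ exceeds a constant, the window lies in $W_J(x_a,r_0)$ and meets no other bump. Taylor expansion at $y$ then has error
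$$\mathcal O\big(\mu\,\theta^{(j-J)(\kappa+1)}\big)=\mathcal O(c_02^{-js}).$$
For all smaller $j$, a constant approximation has error $\mathcal O(\mu)=\mathcal O(c_02^{-js})$. Thus $\eta\in\mathcal C^s(L)$ when $c_0$ is small.

The sample laws for two sign vectors that differ in one coordinate have Kullback–Leibler divergence $\mathcal O(n\mu^22^{-J\rho})=\mathcal O(c_0^2)$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. Now draw the signs uniformly. At each point where $\psi_a>0$, any classifier misses the Bayes class with probability at least $1/4$, and a miss costs at least $2\mu\psi_a$. The average excess risk is therefore at least
$$\frac\mu2\sum_a\int_\Omega\psi_a\gtrsim\mu\gtrsim n^{-s/(2s+\rho)}.\qquad\square$$

*Proof of Theorem 3.14.* Write $\eta_c=f_c-f_c'$, and put $f=(2\tau L)^{-1}\sum_c(f_c+f_c')$. Use the second geometry of Lemma 3.7 for $f$.

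At a point $x$, choose supporting affine functions with slopes of length at most $L$ for all $2\tau$ summands. Their errors are nonnegative, and by (4) they sum to at most $2\tau Lt_j$ on $W_j(x)$. Hence $\eta\in\mathcal C^1(2\tau Lt_0)$ in this geometry. Its constants depend only on $d$, and $\rho=d/2$. Inequality (11) with $s=1$ gives both upper bounds.

For the lower bound, use the construction in Theorem 3.13(b) with the isotropic geometry and $s=2$. The resulting functions have first and second derivatives of size $\mathcal O(c_0)$. Adding $Cc_0|x|^2$ makes them convex, so for small $c_0$ they are differences of $L$-Lipschitz convex functions. This gives the lower bound $n^{-2/(d+4)}$ for excess risk. The plug-in inequality in the proof of Theorem 3.11 then gives $n^{-4/(d+4)}$ for squared error. □

### A.4 Extension to Regression

For a response $Y\in[0,1]$, replace $e_Y$ by $(Y,1-Y)$. The proofs of Lemmas A.3 and A.4 use only that the response vector lies in the simplex and has conditional mean $\eta$. The squared error bounds therefore remain valid.

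In particular, a difference of Lipschitz convex functions is estimated at the rate $n^{-4/(d+4)}$ in polynomial time, for every design on $\Omega$. Compared with Kur & Putterman (2022), this allows a larger class and an unknown design, and it removes the logarithms. Their method allows unbounded noise and returns a convex function, which ours does not.

### A.5 Proofs of the Auxiliary Lemmas

*Proof of Lemma A.1.* Take a maximal subset of $\Omega$ with $\|x_a-x_b\|_{x_b}>1/(2\Lambda^2)$ for all $a\ne b$. It is finite because it is separated in the Euclidean norm.

By maximality, each $x\in\Omega$ is within $1/(2\Lambda^2)$ of some $x_a$, in the norm at $x$ or in the norm at $x_a$. By (G1), $\|x-x_a\|_{x_a}\le1/(2\Lambda)$. Condition (G1) also shows that these covering sets are small. Finally, a common point of two sets of radius $r_0$ would give $\|x_a-x_b\|_{x_b}\le(1+\Lambda^2)r_0\le1/(2\Lambda^2)$, which is a contradiction. □

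*Proof of Lemma A.2.* Let $u(p_0)=0$ and $K=\{u\le1\}$. For $r\ge1$, convexity gives $\{u\le r\}\subseteq p_0+r(K-p_0)$. Summing over the shells $r-1\le u<r$, for integers $r\ge1$, yields
$$\int e^{-u}\asymp\operatorname{vol}K,\qquad\int\big((p-p_0)\cdot v\big)^4e^{-u}\lesssim\omega^4\operatorname{vol}K.$$
This proves the upper bounds.

For the lower bound, shrink $K$ by the factor $1/4$ toward each of two points where $p\cdot v$ is extremal. Each copy has probability at least $c$, and their images are at distance $\omega/2$. The variance is therefore at least $c\,\omega^2$. □

*Proof of Lemma A.3.* Consider the $m$ fitting observations together with one independent test observation. Put $y_i=e_{Y_i}$. Let $\Pi$ be the orthogonal projection in $\mathbb R^{m+1}$ onto the evaluations of piecewise polynomials on $T$. Put $h_i=\Pi_{ii}\in[0,1]$ and $r_i=y_i-\sum_k\Pi_{ik}y_k$.

When observation $i$ is held out, (2) predicts $(1-h_i)\sum_{k\ne i}\Pi_{ik}y_k$. Its error is
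$$(1-h_i)\,r_i+h_i(2-h_i)\,y_i.$$
By convexity, the squared norm of this vector is at most $|r_i|^2+4h_i$. Projecting the prediction onto the simplex cannot increase the error.

We have $\sum_ih_i\le D|T|$ and $\sum_i|r_i|^2\le\sum_i|y_i-g(X_i)|^2$. Exchangeability therefore gives
$$\mathbb E|e_Y-\hat\eta_T(X)|^2\le\mathbb E|e_Y-g(X)|^2+4D|T|/(m+1).$$
Subtract $\mathbb E|e_Y-\eta(X)|^2$ from both sides. □

*Proof of Lemma A.4.* Put $\lambda=\log(1+|\mathcal R|)$. Grow a random tree by choosing at each node, uniformly, either to stop or to refine by one element of $\mathcal R$. A given finite tree appears with probability $e^{-\lambda|T|}$. Hence $\sum_Te^{-\lambda|T|}\le1$.

Let $r_T=\|\hat\eta_T-\eta\|_P^2$ and $\xi_T=|e_Y-\hat\eta_T(X)|^2-|e_Y-\eta(X)|^2$. Then $\mathbb E\xi_T=r_T$, $|\xi_T|\le2$ and $\mathbb E\xi_T^2\le8r_T$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\mathbb Ee^{-\xi_T/16}\le e^{-r_T/32}$.

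Let $\Xi_T$ be the sum of $\xi_T$ over the $m$ selection observations. Then
$$\mathbb E\sum_T\exp\big(mr_T/32-\Xi_T/16-\lambda|T|\big)\le1 .$$
Keep only the term $T=\hat T$ and apply Jensen's inequality. Since $\hat T$ minimizes (3),
$$\frac m2\,\mathbb Er_{\hat T}\le\mathbb E\big[\Xi_{\hat T}+16\lambda|\hat T|\big]\le mr_T+16\lambda|T|.\qquad\square$$

*Proof of Lemma A.5.* The boundary of a convex set has volume zero, so we may take $K$ to be a compact convex subset of $\operatorname{conv}\mathcal S$. By Blaschke's selection theorem, the indicators of all such sets that satisfy the volume condition form a compact subset of $L^1$.

Let $\pi_1(\beta,\zeta)$ be the fraction of an $\alpha$-segment that lies in $K$, and put $g_1^K(\zeta)=\int\pi_1(1-\pi_1)\,d\beta$. Define $g_2^K$ symmetrically. Both depend continuously on $K$ as elements of $L^1[-1,1]$.

Suppose that $g_1^K=g_2^K=0$ almost everywhere. On $\mathcal S$, the indicator of $K$ is then almost everywhere a function of $\zeta$ alone. Since $K$ is closed, almost every saddle $\{\zeta=\zeta_0\}$ either lies in $K$ or meets it in a null set. By the volume condition, some saddle lies in $K$.

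The four corners of that saddle span a tetrahedron in $K$. Its interior contains $(0,0,\zeta)$ whenever $|\zeta-\zeta_0|<1$. Every saddle in this range therefore meets $K$ in positive measure, so almost all of them lie in $K$. Repeating the argument shows that $K$ contains almost all of $\mathcal S$. This contradicts the volume condition.

By compactness, $\int(g_1^K+g_2^K)\ge c_1>0$ for all $K$. As $\nu\to\infty$, the indicators of $\{\chi(4\nu\zeta)=0\}$ and $\{\chi(4\nu\zeta)=1\}$ converge weak-$*$ to $1/4$. This convergence is uniform on compact subsets of $L^1$. For one sufficiently large $\nu$ and all $K$, we obtain
$$\int_{\chi(4\nu\zeta)=0}g_1^K\,d\zeta+\int_{\chi(4\nu\zeta)=1}g_2^K\,d\zeta\ge c_1/8 .$$
The integrand $\pi_i(1-\pi_i)$ is at most one, and it is positive only on segments that meet both $K$ and its complement. □
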